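# The price of redundant branches in the floor layout problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the floor layout problem (FLP), two boxes avoid each other if one lies left of, right of, above or below the other. These alternatives overlap, so one layout of $N$ boxes can have $2^{N(N-1)/2}$ representations in a mixed-integer programming (MIP) formulation. Huchette, Dey and Vielma proposed a refined disjunction to reduce this redundancy. We ask how many branch-and-bound nodes the refinement can save. We give instances with $2n+1$ squares that the refined formulation solves with $O(n^2)$ nodes, while the pairwise formulations of the four-way disjunction need $n!$ nodes under every encoding, even with general splits. Conversely, four-way branching never needs more than $(N!)^{O(\log^* N)}$ nodes, and one tree achieves this for all data. For boxes of fixed integer size on a polynomially bounded floor, the largest saving is a factor of $N^{\Theta(N)}$.

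## 1 Introduction

The FLP asks for a placement of $N$ non-overlapping boxes on a rectangular floor that minimizes a weighted sum of Manhattan distances. Most MIP formulations select one of four separating inequalities for each pair of boxes. A pair placed diagonally satisfies two of them, so a layout with all boxes along a diagonal is represented $2^{N(N-1)/2}$ times.

Huchette, Dey and Vielma (2016) argued that this redundancy slows down branch-and-bound. They introduced an eight-branch disjunction, formulated it with four $0/1$ variables per pair, and reported a smaller node count on a benchmark instance. This suggests a question: *by what factor can the refinement shrink the smallest branch-and-bound tree?* A count of representations allows a factor as large as $2^{\Theta(N^2)}$. On the other hand, a good branching rule might avoid the redundancy altogether. We show that the answer lies between these extremes.

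1. **A factorial saving.** The refined formulation never needs a larger tree than the unary formulation. On an explicit family of instances it needs $O(n^2)$ leaves, whereas the unary, binary and sequence-pair formulations need $n!$. Adding all valid inequalities on $k$ boxes and allowing arbitrary splits still leaves a lower bound of $n!/(k-1)^n$.

2. **A nearly matching limit.** There is a four-way branching tree with $(N!)^{O(\log^* N)}$ leaves that solves every instance with $N$ boxes. It uses no symmetry breaking and no information about the data. For fixed integer box sizes on a polynomially bounded floor, an instance-dependent tree removes the $\log^* N$ factor.

3. **The role of the dimension.** In three dimensions, the corresponding data-independent tree needs $2^{\Omega(N^2)}$ leaves. The refined formulation needs only $N^{O(N)}$ in every fixed dimension.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4, 5 and 6 present the three results, and Section 7 concludes. Proofs appear in the Appendix.

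## 2 Literature review

We study the formulations of Meller et al. (1999), Castillo et al. (2005) and Meller et al. (2007), in the unified form given by Huchette et al. (2016). Fravel and Hildebrand (2024) give a computer-aided proof that the refined formulation is ideal for two rectangles of fixed size. Related ways of reducing the overlap between branches are tested by Trespalacios and Grossmann (2017) and, under the name semantic branching, by Moffitt and Pollack (2006). To our knowledge, all previous comparisons of tree sizes among these formulations are experimental.

The sequence pairs of Murata et al. (1996) cover all layouts by $(N!)^2$ convex pieces. Silvanus and Vygen (2017) show that the smallest cover by pairwise relations has $N!\,2^{\Theta(N)}$ members. A small cover does not directly give a small tree, because a tree must process all four children of each branching, including those whose layouts are covered elsewhere.

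Separations in the spirit of Section 4 are known in logic. D'Agostino (1992) traces the inefficiency of analytic tableaux to their non-exclusive branches, and Huang (2012) separates native search from SAT solving in temporal reasoning.

We borrow three techniques. Averaging points in a common leaf is standard in lower bounds for general branching (Dadush and Tiwari 2020; Dey et al. 2021). Proposition 5.2 adapts the center-of-gravity method, which Jiang (2020) combines with lattice dimension reduction. The upper bound in Section 6 starts from a cell count like that of Basu et al. (2020).

## 3 Preliminaries: formulations and trees

Logarithms have base two, and $\log^*$ is the iterated logarithm. Box $i$ has center $(c^x_i,c^y_i)$ and side lengths $(\ell^x_i,\ell^y_i)$, which satisfy

$$
\tfrac12\ell^s_i\le c^s_i\le L^s-\tfrac12\ell^s_i,\qquad 0<lb^s_i\le \ell^s_i\le ub^s_i,\qquad \ell^x_i\ell^y_i\ge\alpha_i \tag{1}
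$$

for $s\in\{x,y\}$. Put $g^s_{i,j}=c^s_i+\frac12\ell^s_i-c^s_j+\frac12\ell^s_j$, and write $i\leftarrow_s j$ if $g^s_{i,j}\le0$. A *layout* is a solution of (1) in which every pair satisfies

$$
(i\leftarrow_x j)\vee(j\leftarrow_x i)\vee(i\leftarrow_y j)\vee(j\leftarrow_y i). \tag{2}
$$

We minimize $\sum_{i<j}p_{i,j}(d^x_{i,j}+d^y_{i,j})$, where $p\ge0$ and $d^s_{i,j}\ge|c^s_i-c^s_j|$. Instances are assumed feasible, with optimal value $\mathrm{OPT}$.

### 3.1 Formulations

The *unary* formulation $\mathtt U$ and the *refined unary* formulation $\mathtt{RU}$ both have four $0/1$ variables $z^s_{i,j}$ per pair. They share the constraints

$$
\begin{aligned}
&g^s_{i,j}\le L^s(1-z^s_{i,j}),\\
&\tfrac12\ell^s_i+lb^s_jz^s_{j,i}\le c^s_i\le L^s-\tfrac12\ell^s_i-lb^s_jz^s_{i,j},\\
&d^s_{i,j}\ge\tfrac12(lb^s_i+lb^s_j)(z^s_{i,j}+z^s_{j,i}).
\end{aligned}\tag{3}
$$

The last line is the B2 inequality of Meller et al. (1999), which we include in both throughout. In $\mathtt U$, the four variables of a pair sum to one. In $\mathtt{RU}$, they sum to at least one, and

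$$
z^s_{i,j}+z^s_{j,i}\le1,\qquad g^s_{i,j}+L^sz^s_{i,j}\ge(lb^s_i+lb^s_j)(z^s_{i,j}+z^s_{j,i}). \tag{4}
$$

Thus in $\mathtt{RU}$, setting $z^s_{i,j}=0$ imposes $g^s_{i,j}\ge0$.

An *encoding* of (2) assigns distinct $0/1$ vectors to the four branches of each pair. A *code* $v$ consists of one such vector per pair. The *binary* formulations (Gray and BLDP1) use two bits per pair.

A *sequence pair* consists of two linear orders of the boxes. Its code selects $i\leftarrow_x j$ if $i$ precedes $j$ in both orders, and $i\leftarrow_y j$ if $i$ precedes $j$ in the first order only. The formulation $\mathtt{SP}$ adds transitivity inequalities to the Gray formulation that restrict it to these codes.

### 3.2 Trees

A branch-and-bound tree *solves* an instance if the continuous relaxation at every leaf is infeasible or has value at least $\mathrm{OPT}$. Let $\tau(F)$ be the least number of leaves of such a tree for formulation $F$, when each branching fixes one variable to $0$ or $1$. Sorting the two orders shows that $\tau(\mathtt{SP})\le (N!)^2$.

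*Branching on a pair* creates four children, each imposing one branch of (2). Every formulation above can do this by variable branching. With two bits, branch on both. In $\mathtt U$ and $\mathtt{RU}$, branch on three of the four variables in turn, each time continuing in the zero child.

## 4 A factorial saving from refinement

We first note that refinement costs nothing in tree size.

**Proposition 4.1.** *Every instance satisfies $\tau(\mathtt{RU})\le\tau(\mathtt U)$.*

### 4.1 The fence instances

For $n\ge2$, let

$$
\sigma=2n(n+1),\qquad \Lambda=n\sigma-2,\qquad \omega=n(\Lambda+\sigma+2).
$$

The instance $I_n$ has $L^x=(n+1)\sigma-2$, $L^y=\sigma+4$, and $2n+1$ squares of fixed size.

- There are $n+1$ *posts* $a_0,\dots,a_n$. The post $a_1$ has side $\sigma-2$. The other $n$ posts are *tall* and have side $\sigma$.
- There are $n$ *small boxes* $b_1,\dots,b_n$ of side $4$.
- The pairs $\{a_{j-1},a_j\}$ have weight $\omega$. The pairs $\{b_t,a_0\}$ and $\{b_t,a_n\}$ have weight $1$. All other weights are zero.

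In an optimal layout the posts form a fence across the floor, and the small boxes sit on the short post.

**Theorem 4.2.** *The instance $I_n$ has $\mathrm{OPT}=\omega(\Lambda+1)$ and $\tau(\mathtt{RU})=O(n^2)$.*

To prove optimality, a tree must show that no small box sinks into the fence. With (4), it can assume that a box sinks, refute the assumption post by post, and move on to the next box. With (2) alone, it learns that a box is above the fence only by finding a post underneath it, and each choice of post starts a separate search.

### 4.2 A lower bound for all encodings

Fix an encoding of (2). For a set $T$ of boxes, let $E_T$ be the mixed-integer feasible set for these boxes alone. It consists of the vectors $(c,\ell,d,v)$, indexed by the boxes and pairs in $T$, that satisfy (1), the bounds $d^s_{i,j}\ge|c^s_i-c^s_j|$, and the branches selected by the code $v$.

Let $R_k$ be the set of points $(c,\ell,d,v)$ such that

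- the restriction to each $T$ with $|T|\le k$ lies in $\operatorname{conv}(E_T)$, and
- $v$ is a convex combination of sequence-pair codes.

So $R_k$ satisfies every inequality that is valid for a subproblem on $k$ boxes, including those involving objective variables. Already $R_2$ is at least as strong as the relaxation of $\mathtt U$, of either binary formulation, or of $\mathtt{SP}$, under the corresponding encoding.

**Theorem 4.3.** *Let $2\le k\le n$. Let $K_1,\dots,K_m$ be convex sets that together contain all feasible sequence-pair codes of $I_n$. If the objective is at least $\mathrm{OPT}$ on $\{(c,\ell,d,v)\in R_k: v\in K_j\}$ for every $j$, then*

$$
m\ge \frac{n!}{(k-1)^n}.
$$

*In particular, $\tau(F)\ge n!$ for the unary, binary and sequence-pair formulations.*

The leaves of any tree that branches on split disjunctions in $v$ give such sets $K_j$. The bound remains $n^{\Omega(n)}$ for $k\le n^{1-\epsilon}$, for any fixed $\epsilon>0$.

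## 5 Limits on the saving

### 5.1 One tree for all instances

Consider a tree that branches only on pairs. At a node, let $\prec_x$ and $\prec_y$ be the transitive closures of the imposed horizontal and vertical relations. A pair is *closed* if it is comparable in $\prec_x$ or $\prec_y$, and *open* otherwise. We branch only on open pairs, so both relations remain strict partial orders.

Call the tree *complete* if no leaf has an open pair. Each relation $\leftarrow_s$ is transitive, so every point of a leaf relaxation is then a layout. A complete tree therefore solves all instances with $N$ boxes. It has at least $N!$ leaves, as one sees by following only horizontal branches.

**Theorem 5.1.** *There is a complete tree on $N$ boxes with $(N!)^{O(\log^*N)}$ leaves. Consequently, $\tau(F)\le(N!)^{O(\log^*N)}$ for every instance and every formulation in Section 3.1.*

The difficulty is that long paths cannot be avoided. If the boxes form two rows, all $\lfloor N^2/4\rfloor$ vertical relations between the rows may have to be imposed individually. The proof chooses pairs so that either all four children close many pairs, or the two children in one direction close so many that this direction can rarely be taken.

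### 5.2 Integer data

**Proposition 5.2.** *Suppose that all boxes have fixed integer side lengths and that $L^x,L^y$ are integers at most $L$. For any weights $p\ge 0$, the instance is solved by a tree that branches on pairs and has depth $O(N\log(NL))$.*

Such a tree has $(NL)^{O(N)}$ leaves. The fence instances have integer data and $L\le N^3$, so we obtain the answer to our question.

**Corollary 5.3.** *The largest value of $\tau(\mathtt U)/\tau(\mathtt{RU})$ over instances with at most $N$ boxes lies between $N^{(1/2-o(1))N}$ and $N^{O(N\log^*N)}$. Over instances as in Proposition 5.2 with $L\le N^3$, it is $N^{\Theta(N)}$. The same statements hold with either binary formulation, or $\mathtt{SP}$, in place of $\mathtt U$.*

## 6 From two to three dimensions

In dimension $\Delta$, disjunction (2) has $2\Delta$ branches. Complete trees and the formulation $\mathtt{RU}$ extend by letting $s$ range over all $\Delta$ directions. Theorem 5.1 does not extend.

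**Proposition 6.1.** *Fix $\Delta\ge3$.*

1. *Every complete tree has at least $2^{\lfloor N^2/4\rfloor}$ leaves.*
2. *The formulation $\mathtt{RU}$ has a data-independent variable-branching tree with $N^{O(N)}$ leaves such that every point of every leaf relaxation is a layout.*

The first part concerns complete trees. It is not a lower bound for an individual instance, where nodes can also be pruned by bound.

## 7 Conclusion

Refining the non-overlap disjunction can reduce a factorial search to a quadratic one, and changes of encoding, local inequalities and general splits cannot reproduce this effect. In the plane, the saving is nevertheless far smaller than the number of redundant codes.

These results concern the smallest tree that proves exact optimality, which a solver need not find. We have not determined whether the factor $\log^*N$ in Theorem 5.1 is necessary, or whether $\mathtt{SP}$ can be superpolynomially better than $\mathtt{RU}$ on other instances.

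## Appendix A. Proof of Proposition 4.1

Take a smallest tree for $\mathtt U$. Once it fixes a variable of a pair to one, it does not branch on that pair's other variables, since they are forced to zero. Use the same tree for $\mathtt{RU}$, and let $(c,\ell,d,z)$ be a point of a leaf relaxation.

Define $z'$ pair by pair. If a variable of the pair is fixed to one, take the corresponding unit vector. Otherwise, divide the four values by their sum, which is at least one. Then $0\le z'\le z$, the fixings are respected, and the variables of each pair sum to one. Decreasing $z$ preserves (3). Hence $(c,\ell,d,z')$ belongs to the same leaf for $\mathtt U$, and its objective value is at least $\mathrm{OPT}$. ∎

## Appendix B. Proof of Theorem 4.2

Place the posts side by side in index order, with centers at height $\sigma/2$. The centers of $a_0$ and $a_n$ are at distance $\Lambda$. Since $4n\le\sigma-2$, all small boxes fit on top of $a_1$. Each contributes $\Lambda+\sigma+2$, so the layout costs $\omega(\Lambda+1)$. We build a tree that proves this value is a lower bound.

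Let $\Pi=\sum_{j=1}^n(d^x_{a_{j-1},a_j}+d^y_{a_{j-1},a_j})$. By the last inequality in (3), each summand is at least half the sum of the two side lengths. Thus $\Pi\ge\Lambda$, and any node that forces $\Pi\ge\Lambda+1$ can be made a leaf.

**Ordering the posts.** Two posts cannot be separated vertically, because $2\sigma-2>L^y$. Branch on $\{a_0,a_1\}$. The two horizontal children are symmetric, so consider $a_0\leftarrow_x a_1$.

For $j=1,\dots,n-1$, branch on $\{a_j,a_{j+1}\}$ and continue in the child $a_j\leftarrow_x a_{j+1}$. In the opposite child, branch on $\{a_{j-1},a_{j+1}\}$. In each horizontal child of that branching, one of these two posts lies between the other and $a_j$. This gives $\Pi\ge\Lambda+\sigma-2$, so the child is a leaf.

After $O(n)$ branchings, the posts fill the width of the floor in index order. From now on, the horizontal part of $\Pi$ alone is at least $\Lambda$.

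**Separating the small boxes from $a_1$.** For $t=1,\dots,n$, branch on $z^y_{a_1,b_t}$ and, in its zero child, on $z^y_{b_t,a_1}$. When both are zero, (4) gives

$$
|c^y_{b_t}-c^y_{a_1}|\le\sigma/2+1. \tag{5}
$$

We finish this node with $O(n)$ leaves. For $j=0,\dots,n$, branch on $\{a_j,b_t\}$ and continue in the child $a_j\leftarrow_x b_t$. For $j=1$, only the two horizontal children remain.

- A vertical child has $j\ne1$ and $|c^y_{b_t}-c^y_{a_j}|\ge\sigma/2+2$. By (5), $|c^y_{a_j}-c^y_{a_1}|\ge1$, and so $\Pi\ge\Lambda+1$.
- The child $b_t\leftarrow_x a_j$ is infeasible. Indeed, $a_0$ touches the left wall, and for $j\ge1$ we have imposed $a_{j-1}\leftarrow_x b_t$ while $a_{j-1}$ and $a_j$ have no horizontal gap.
- The last child, $a_n\leftarrow_x b_t$, is infeasible because $a_n$ touches the right wall.

This leaves the two nodes in which $b_t$ is above or below $a_1$. For $t\ge2$, the node that puts $b_t$ and $b_1$ on opposite sides is infeasible, since $\sigma-2+8>L^y$. Counting both orientations of the fence, four nodes survive each round. The tree therefore has $O(n^2)$ leaves.

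**The final nodes.** Here $|c^y_{b_t}-c^y_{a_1}|\ge\sigma/2+1$ for all $t$. Put $\eta=|c^y_{a_0}-c^y_{a_1}|+|c^y_{a_n}-c^y_{a_1}|$. Then $\Pi\ge\Lambda+\eta$. By the triangle inequality, each small box contributes at least $\Lambda+\sigma+2-\eta$. The objective is thus at least $\omega(\Lambda+1)+(\omega-n)\eta\ge\omega(\Lambda+1)$. ∎

## Appendix C. Proof of Theorem 4.3

Let $\pi$ be a bijection from $\{1,\dots,n\}$ to the tall posts. Place the posts as at the start of Appendix B, and center each $b_t$ on top of $\pi(t)$. Select the vertical branch for the pairs $\{\pi(t),b_t\}$, and the satisfied horizontal branch for all other pairs. The resulting code $v^\pi$ is a sequence-pair code: list the $n+1$ columns from left to right, each upward in the first order and downward in the second.

Let $\xi^\pi$ be the corresponding point, with $d$ equal to the true distances. Each small box contributes $\Lambda+\sigma+4$, so $\xi^\pi$ costs $\mathrm{OPT}+2n$.

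Suppose that some $K_j$ contains $v^{\pi_1},\dots,v^{\pi_k}$, where the posts $\pi_1(t),\dots,\pi_k(t)$ are distinct for some $t$. Let $e$ be the vector with

- entry $-1$ for $c^y_{b_t}$ and for the vertical distance from $b_t$ to each post,
- entry $+1$ for the vertical distance from $b_t$ to each other small box, and
- zeros elsewhere.

Set

$$
\xi=\frac1k\sum_{i=1}^k\xi^{\pi_i}+(n+1)e.
$$

Its $v$-component lies in $K_j$ and is a convex combination of sequence-pair codes. Its cost is $\mathrm{OPT}+2n-2(n+1)<\mathrm{OPT}$.

We claim that $\xi\in R_k$. Take $T$ with $|T|\le k$. If $b_t\notin T$, the restriction of $e$ vanishes and there is nothing to prove. Otherwise $T$ contains at most $k-1$ posts, so $\pi_i(t)\notin T$ for some $i$. In $v^{\pi_i}$, every pair of $T$ containing $b_t$ is then separated horizontally.

Lower $b_t$ by $k(n+1)\le\sigma/2$ in this layout. Its center stays above the centers of the posts, so the distances change exactly as prescribed by $e$. Hence the restriction of $\xi^{\pi_i}+k(n+1)e$ lies in $E_T$. Averaging it with the restrictions of the other $k-1$ points gives the restriction of $\xi$. This proves the claim and contradicts the hypothesis.

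Within each $K_j$, therefore, $\pi(t)$ takes at most $k-1$ values for every $t$. So $K_j$ contains at most $(k-1)^n$ of the $n!$ codes $v^\pi$. ∎

## Appendix D. Proof of Theorem 5.1

### D.1 The cost of a procedure

A *state* is a pair $(\prec_x,\prec_y)$ of strict partial orders on the boxes. A *procedure* is a finite tree of branchings on open pairs, started from a given state.

A state is *compatible* with a pair $(X,Y)$ of linear orders if $X$ extends $\prec_x$ and $Y$ extends $\prec_y$. A compatible node that is branched has exactly two compatible children, one in each direction. A procedure has *cost* at most $\kappa$ if, for every $(X,Y)$, at most $2^\kappa$ of its leaves are compatible with $(X,Y)$.

Cost bounds add when procedures are run one after another. Every leaf is compatible with some $(X,Y)$, so a procedure of cost $\kappa$ has at most $(N!)^2\,2^\kappa$ leaves. It suffices to close all pairs at cost $O(N\log N\log^*N)$.

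We build procedures from two kinds of steps. A *call* runs another procedure with a stated integer cost bound. A *marked branching* is a single branching in which one of the two directions is marked.

**Lemma D.1.** *Suppose that, along every path, the cost bounds of the calls sum to at most $K$, there are at most $M$ marked branchings, and the marked direction is taken at most $R$ times, where $0<R\le M$. Then the cost is at most $K+R\log(eM/R)$.*

*Proof.* Fix $(X,Y)$. Record the compatible outcome of a call with bound $\kappa$ using $\kappa$ bits. Concatenate these records and pad them to $\lfloor K\rfloor$ bits. Also record at which marked branchings the marked direction is taken. These data determine the leaf, as we can read them while descending the tree. There are at most $2^K\sum_{i\le R}\binom{\lfloor M\rfloor}{i}\le2^K(eM/R)^R$ possible records. ∎

### D.2 Central elements

An element $a\in S$ is *$\theta$-central in $S$* if, for some direction $s$, it has at least $\theta$ predecessors and at least $\theta$ successors in $(S,\prec_s)$. Centrality persists when $S$ is enlarged and when relations are added.

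**Lemma D.2.** *If a nonempty set $S$ has no $\theta$-central element, then there is $S'\subseteq S$ with $|S'|\ge|S|/8$ such that each element of $S'$ lies in at most $8\theta$ closed pairs of $S'$.*

*Proof.* In each direction, every element has a short side (predecessors or successors) containing fewer than $\theta$ elements of $S$. Choose a set $S_1$ of at least $|S|/4$ elements that share a short side in $x$ and a short side in $y$. In a closed pair of $S_1$, one member is on a short side of the other. So $S_1$ has at most $2\theta|S_1|$ closed pairs, and at least half of its elements lie in at most $8\theta$ of them. ∎

Fix $\gamma=2^{-10}$. Call a set *$w$-rich* if each of its subsets $S$ with $|S|\ge w$ has a $\gamma|S|$-central element. A set without open pairs is $9$-rich. Indeed, a subset $S$ with no such element satisfies $|S|/8-1\le8\gamma|S|$ by Lemma D.2, so $|S|<9$.

**Lemma D.3.** *Let $w\ge1/\gamma$, and let $W$ be a disjoint union of $k$ sets that are $w$-rich. Then $W$ can be made $(kw/\gamma)$-rich at cost $O\big((|W|/w)^2\log w\big)$.*

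*Proof.* Put $\theta=\gamma w\ge1$. Suppose that $S\subseteq W$ has $|S|\ge kw/\gamma$ and no $\gamma|S|$-central element. Take $S'$ from Lemma D.2. Then $|S'|\ge128\gamma|S|$. Each element of $S'$ fails to form an open pair with at most $9\gamma|S|$ elements of $S'$, itself included.

Any $Z\subseteq S'$ with $|Z|\ge kw$ meets one of the $k$ parts in at least $w$ elements. It therefore has a $\theta$-central element $a$. Let $A^-$ and $A^+$ be the predecessors and successors of $a$ in $Z$, in a direction in which it is central. Call $u\in S'$ *good for $a$* if $u$ forms open pairs with $a$, with at least half of $A^-$, and with at least half of $A^+$. By double counting, at most $(1+2+2)\cdot9\gamma|S|=45\gamma|S|$ elements of $S'$ are not good for $a$.

Start with $Z_1=S'$. For $i=1,2,3$, choose a $\theta$-central element $a_i$ of $Z_i$, and let $Z_{i+1}$ consist of the elements of $Z_i$ that are good for $a_i$. This is possible because $|Z_3|\ge38\gamma|S|\ge kw$.

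Two of the chosen elements, $a=a_i$ and $b=a_j$ with $i<j$, have the same direction $s$. Let $A^\pm$ and $B^\pm$ be their sets. Since $b$ is good for $a$, the pair $\{a,b\}$ is open. Branch on it and mark $s$.

The child $a\prec_s b$ closes all pairs between $A^-$ and $B^+$. These sets are disjoint, as otherwise we would already have $b\prec_s a$. Every element of $B^+$ is good for $a$, so at least $\theta^2/2$ of these pairs were open. The same holds for the child $b\prec_s a$, using $B^-$ and $A^+$.

Repeat until no such $S$ exists. Lemma D.1 applies with $K=0$, $M=|W|^2$ and $R=|W|^2/\theta^2$. ∎

**Lemma D.4.** *Suppose that a set of $m\ge4$ boxes is partitioned into $k\le m/(\log m)^{500}$ classes, none of which contains an open pair. At cost $O(m)$, we can ensure that the set contains at least $\gamma^2m^2/16$ closed pairs.*

*Proof.* Let $h_0$ and $h_*$ be the largest powers of two not exceeding $(\log m)^{500}/2$ and $m/2$, respectively. Then $(\log m)^{480}\le h_0\le h_*$. Cut each class into groups of size $h_0$ and discard the remainders. At most $kh_0\le m/2$ boxes are lost, so we may keep exactly $h_*/h_0$ groups.

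Let $h_{j+1}$ be the largest power of two not exceeding $\min\{h_*,h_j^{5/4}\}$, and stop at $h_J=h_*$. Except possibly in the last step, $\log h_j$ grows by a factor of at least $9/8$. Hence $J\le6\log\log m$, and

$$
\gamma^{-J}\le(\log m)^{60}\le h_0^{1/8}.
$$

Put $w_j=\gamma^{J-j}h_j$, so that $w_j\ge h_j^{7/8}\ge1/\gamma$. The initial groups have no open pairs and are thus $w_0$-rich. Given $w_j$-rich groups of size $h_j$, combine them into groups of size $h_{j+1}$. Lemma D.3 makes each new group $w_{j+1}$-rich. Since $h_{j+1}/w_j\le h_j^{3/8}$, this costs $O(h_j^{3/4}\log h_j)$ per group. The total cost is

$$
O\Big(m\sum_j h_j^{-1/4}\log h_j\Big)=O(m).
$$

The last group has $h_*>m/4$ elements and is $h_*$-rich, so it has a $(\gamma m/4)$-central element. Every predecessor of this element is comparable with every successor, which gives the required closed pairs. ∎

### D.3 Halving the degeneracy

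The *open graph* of a set $V$ has the open pairs in $V$ as edges. A graph is *$D$-degenerate* if each nonempty subgraph has a vertex of degree at most $D$. It then has at most $D|V|$ edges.

**Lemma D.5.** *Let $D\ge2^{64}$. Suppose that the open graph of $V$ is $D$-degenerate and $k$-colorable, with $k\le D/(\log D)^{501}$. Then it can be made $(D/2)$-degenerate at cost $O(|V|)$.*

*Proof.* Put $\theta=2^{-13}\gamma^2D\ge1$. While the open graph has a subgraph $H$ of minimum degree greater than $D/2$, take one of the following steps. The coloring stays proper, since edges only disappear.

*Case 1: some set of $\lceil D/8\rceil$ elements of $V$ has no $\theta$-central element.* Lemma D.2 gives a subset of size $m\in[D/64,D]$ with at most $4\theta m\le\gamma^2m^2/32$ closed pairs. As $\log D\ge64$, we have $k\le m/(\log m)^{500}$. Call the procedure of Lemma D.4 on this subset. It costs $O(D)$ and closes at least $\gamma^2m^2/32=\Omega(D^2)$ open pairs.

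*Case 2: every subset of $V$ with at least $D/8$ elements has a $\theta$-central element.* Let $\Gamma(b)$ be the neighborhood of $b$ in $H$. Fewer than $D/8$ of its elements fail to be $\theta$-central in $\Gamma(b)$, since otherwise the set of these elements would itself have a central element. So more than $3D/8$ are central.

By averaging, some vertex $a$ is $\theta$-central in $\Gamma(b')$ for more than $3D/8$ of its neighbors $b'$. For a set $B$ of more than $3D/16$ of these neighbors, it is central in the same direction $s$. The set $B$ has a $\theta$-central element $b$, say in direction $s'$. Branch on $\{a,b\}$.

- Suppose $s'\ne s$. The child $a\prec_s b$ closes $\{a',b\}$ for at least $\theta$ predecessors $a'\in\Gamma(b)$ of $a$. The child $a\prec_{s'}b$ closes $\{a,b'\}$ for at least $\theta$ successors $b'\in B$ of $b$. The other two children are symmetric. Thus every child closes at least $\theta$ open pairs. Treat this branching as a call of cost $1$.
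- Suppose $s'=s$, and mark this direction. There are at least $\theta$ successors $b'\in B$ of $b$. For each, there are at least $\theta$ predecessors $a'\in\Gamma(b')$ of $a$. In the child $a\prec_s b$ we have $a'\prec_s a\prec_s b\prec_s b'$, which closes at least $\theta^2$ distinct open pairs $\{a',b'\}$. The child $b\prec_s a$ is symmetric.

Initially there are at most $D|V|$ open pairs. Every path therefore has $O(|V|/D)$ calls from Case 1 and $O(|V|)$ calls from Case 2. Apply Lemma D.1 with $K=O(|V|)$, $M=D|V|$ and $R=D|V|/\theta^2$. The term $R\log(eM/R)$ is $O(|V|\log D/D)$, so the total cost is $O(|V|)$. ∎

### D.4 The recursion

For an integer $j\ge1$, let $\varphi(j)$ be the least number with the following property: from any state, all pairs of any set $V$ with a $2^j$-degenerate open graph can be closed at cost at most $\varphi(j)|V|$. Branching on the open pairs in any order gives $\varphi(j)\le2^j$. Put $\Phi(q)=\max_{1\le j\le q}\varphi(j)/j$.

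Let $\lambda=\lceil(\log q)^2\rceil$ and $\mu=\lceil501\log q\rceil$. For all integers $q$ above an absolute constant, $64\le\mu\le\lambda/2$ and $\lambda<q$. Fix such a $q$, let $\lambda<j\le q$, and suppose that the open graph of $V$ is $2^j$-degenerate.

Order $V$ so that each vertex has at most $2^j$ earlier neighbors. Assign the vertices in this order to $k=2^{j-\lambda}$ classes, always choosing a class with the fewest earlier neighbors. Each class is $2^\lambda$-degenerate. Close all pairs inside the classes, at total cost at most $\varphi(\lambda)|V|$.

The open graph of $V$ is now $k$-colorable. For $j-\lambda+\mu<i\le j$, we have $i\ge64$ and $k\le2^{i-\mu}\le2^i/i^{501}$. We may thus apply Lemma D.5 with $D=2^i$ for each of these $\lambda-\mu$ values, in decreasing order. For an absolute constant $C$, this gives

$$
\varphi(j)\le\varphi(\lambda)+C(\lambda-\mu)+\varphi(j-\lambda+\mu).
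$$

Induction on $j$, with the cases $j\le\lambda$ as the base, yields $\varphi(j)\le j\big(\frac{\lambda}{\lambda-\mu}\Phi(\lambda)+C\big)$ for all $j\le q$. Hence

$$
\Phi(q)\le\Big(1+O\big(1/\log q\big)\Big)\,\Phi\big(\lceil(\log q)^2\rceil\big)+C.
$$

The map $q\mapsto\lceil(\log q)^2\rceil$ reaches a constant in $O(\log^*q)$ steps. Until then, $\log q$ at least halves in each step, so the product of the factors $1+O(1/\log q)$ is bounded. Therefore $\Phi(q)=O(\log^*q)$.

The open graph at the root is $2^q$-degenerate for $q=\lceil\log N\rceil$. All its pairs can thus be closed at cost $O(N\log N\log^*N)$. ∎

## Appendix E. Proof of Proposition 5.2

Let $f(c)$ be the Manhattan objective. At a node, let $P$ be the polytope of centers that satisfy the floor bounds and the imposed relations. If $P\ne\emptyset$, then $f$ has a minimizer over $P$ in the lattice $\frac12\mathbb Z^{2N}$. To see this, fix the weak signs of all differences $c^s_i-c^s_j$ at a minimizer. The result is a linear program with a totally unimodular constraint matrix and a half-integer right-hand side.

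Let $K$ be the convex hull of the lattice points of $P$ with $f<\mathrm{OPT}$. If $K$ is empty, the node is a leaf. Otherwise, convexity gives $f<\mathrm{OPT}$ at the centroid of $K$, so some pair overlaps there. Branch on this pair. The centroid strictly violates all four branches.

For a lattice polytope $K$ of dimension $r$, let $\nu(K)$ be $r!$ times its volume relative to the lattice in its affine hull. This is a positive integer. It is monotone under inclusion, even across dimensions, because a pyramid with a lattice apex has $\nu$ equal to that of its base times a positive integer height. At the root, $\nu(K)\le(2N)!\,(2L)^{2N}$.

By Grünbaum (1960), a halfspace that misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. In each child, therefore, $K$ becomes empty, or its dimension drops, or $\nu(K)$ is multiplied by at most $1-1/e$. Since $\nu$ never increases, every path has length $O(N\log(NL))$. ∎

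## Appendix F. Proof of Proposition 6.1

**Part 1.** Split the boxes into sets $A$ and $B$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Consider only the following paths. A pair inside $A$ or inside $B$ is separated in the third direction. A pair with $a\in A$ and $b\in B$ receives either $a\prec_x b$ or $a\prec_y b$.

On these paths, no pair between $A$ and $B$ is ever closed by transitivity. Each path must therefore branch on all $|A||B|$ such pairs, and each of these branchings has two admissible children. This gives $2^{|A||B|}$ leaves.

**Part 2.** For each direction, keep a digraph on the $2N$ box endpoints, in which an arc means "is at most". Initially there is an arc from the lower to the upper endpoint of each box. Fixing $z^s_{i,j}=1$ adds an arc from the upper endpoint of $i$ to the lower endpoint of $j$. By (4), fixing $z^s_{i,j}=0$ adds the reverse arc.

In a first stage, branch on any variable whose two endpoints are not joined by a directed path in either direction, until none remains. The digraphs stay acyclic. The final nodes have nonempty and disjoint sets of $\Delta$-tuples of linear extensions, so there are at most $((2N)!)^\Delta$ of them.

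In a second stage, take any pair of boxes for which none of the $2\Delta$ separating relations is implied by a path. Branch on its unfixed variables in turn until one is set to one. This creates at most $2\Delta+1$ nodes, and the node in which all variables are zero is infeasible. In each other node, the first stage guarantees a path opposite to the new arc, so two strongly connected components merge. This can happen at most $2\Delta N$ times along a path of the tree.

At every feasible leaf, all pairs are separated. The number of leaves is at most $((2N)!)^\Delta(2\Delta+1)^{2\Delta N}=N^{O(N)}$. ∎
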